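# Pairwise Distances Suffice for Two-Sample Testing, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two classes of procedures for the two-sample problem: tests based on energy distances, or equivalently on maximum mean discrepancies, and arbitrary measurable tests. Fix the pooled distribution, and take any test that uses $n$ observations from each sample. We show that there is a list of kernels such that every alternative detected by this test is detected by a single kernel in the list, at its Bonferroni-corrected level, from $O(n\log^5 n)$ observations. No smoothness, sparsity or convexity is assumed, and the constants do not depend on the sample space. The minimax sample complexity of an arbitrary set of alternatives is therefore determined, up to logarithmic factors, by a covering condition on population energy distances. We show that this condition must lose a factor $\log n/\log\log n$ in the worst case. Finally, knowledge of the pooled distribution can be replaced by unlabelled data.

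## 1. Introduction

The energy distance (Székely & Rizzo, 2004) and the maximum mean discrepancy, or MMD (Gretton et al., 2012), are widely used to test whether two samples share a distribution. Sejdinovic et al. (2012) proved that they form one family, indexed either by semimetrics of negative type or by kernels. They also found that different members of the family detect very different alternatives. This raises a question about the family as a whole: if some test detects a set of alternatives, can suitably chosen energy distances do so at a comparable sample size?

In the kernel literature, optimality has been established one class of alternatives at a time. Tests that aggregate over bandwidths or regularization parameters attain minimax rates, up to logarithmic factors, over Sobolev and Besov balls and ranges of integral operators (Fromont et al., 2013; Schrab et al., 2023; Li & Yuan, 2024; Hagrass et al., 2024). For recent results of this kind, see Hagrass & Sriperumbudur (2026) and Choi et al. (2026). In each case, the minimax rate is computed for the class and a kernel is designed to match it.

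In the signal detection literature, sharp results are known for ellipsoids, Besov bodies and sparse vectors (Ingster & Suslina, 2003; Collier et al., 2017). For general sets of signals, Addario-Berry et al. (2010) give upper bounds from scan statistics and lower bounds from the overlap of two random signals. These bounds need not match. It is also unclear a priori why pairwise statistics should suffice, since a likelihood ratio may depend on interactions among any number of observations.

We answer the question affirmatively, with a polylogarithmic loss. The alternatives detected by any test with sample size $n$ admit a *kernel cover* of scale $O(n\log^4n)$. This is a list of kernels in which each alternative has a large population MMD for some kernel, relative to that kernel's null fluctuations and its position in the list. There are three consequences. First, aggregated energy tests match every test, using $O(n\log^5 n)$ observations. Second, kernel covers characterize minimax sample complexity up to logarithmic factors. Third, given enough unlabelled data, the comparison needs no assumption on the two distributions at all. The covering theorem resembles the theorems on expectation thresholds of Frankston et al. (2021) and Park & Pham (2024), from which we borrow the word "spread". Its proof is different, and rests on an inequality for convex functions of a Gaussian vector.

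Section 2 gives definitions, and Section 3 states the results on testing. Section 4 presents the inequality for convex functions. Section 5 uses it to show that a random signal which no quadratic form detects is undetectable in Gaussian noise. Proofs are in the Appendix.

## 2. Definitions and Notation

We write $|\cdot|$ for Hilbert space norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm of an operator or tensor. The letters $C,c$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

### 2.1. Kernels and Energy Distances

Let $(\mathcal Z,\mu)$ be any probability space. A kernel is a function $k(z,z')=\langle\varphi(z),\varphi(z')\rangle$, where $\varphi$ is a bounded measurable map into a separable Hilbert space. Its integral operator on $L^2(\mu)$ is $S_k$. If $P$ and $Q$ have bounded densities $p$ and $q$, their squared MMD is
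$$\gamma_k^2(P,Q)=\langle p-q,\,S_k(p-q)\rangle_{L^2(\mu)} .$$
This is half the energy distance for $\rho(z,z')=|\varphi(z)-\varphi(z')|^2$ (Sejdinovic et al., 2012). We allow $\rho$ to vanish between distinct points. Every statement below about kernels is thus also a statement about energy distances.

### 2.2. Tests and Alternatives

Fix $B\ge2$, and let $\mathcal P_B$ be the set of probability measures with $\mu$-density at most $B$. A *test with sample size $n$* is a measurable map $\psi:\mathcal Z^{2n}\to[0,1]$. We write $\mathbb E_{P,Q}\psi$ for its mean under $P^n\times Q^n$.

**Definition 1. (Detected pairs)** A pair $P,Q\in\mathcal P_B$ is *centred* if $\mu=\lambda P+(1-\lambda)Q$ for some $\lambda\in[0,1]$. For $\delta>0$, let $\mathcal A(\psi,\delta)$ be the set of centred pairs with $\mathbb E_{P,Q}\psi-\mathbb E_{\mu,\mu}\psi\ge\delta$.

Every pair is centred, with $B=2$, when $\mu$ is its pooled distribution $(P+Q)/2$. The case $\lambda=0$ describes bounded departures from a baseline $\mu$. It includes independence testing with known marginals, where $\mu$ is their product and the kernels are general kernels on the product space.

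### 2.3. Kernel Covers

**Definition 2. (Kernel cover)** A *cover of scale $r\geq 2$* for a set $\mathcal A$ of pairs is a sequence of kernels $k_1,k_2,\dots$ with $\|S_{k_j}\|\le1$, such that for each $(P,Q)\in\mathcal A$ there is an index $j$ with
$$r\,\gamma_{k_j}^2(P,Q)\ \ge\ \|S_{k_j}\|_2^2+\log(j+1).\tag{1}$$
The cover is *bounded* if $k_j(z,z)\le r$ for all $j$ and $z$.

The null limit of the empirical MMD is a weighted sum of chi-squared variables. Its deviation at level $e^{-t}$ is at most of order $\|S_k\|_2\sqrt t+\|S_k\|t$. Up to rescaling $k_j$ and changing $r$ by a factor of two, (1) says that $r\gamma_{k_j}^2$ exceeds this quantity at $t=\log(j+1)$.

## 3. Covers and Hypothesis Tests

The following is our main result.

**Theorem 3.** *For every test $\psi$ with sample size $n\ge2$, the set $\mathcal A(\psi,\delta)$ has a finite bounded cover of scale $Cn\log^4n$, where $C$ depends only on $B$ and $\delta$.*

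A cover defines a test. Given $N$ observations from each sample, let $\hat p_j$ be the permutation p-value of the V-statistic estimate of $\gamma^2_{k_j}$. The *aggregated test* rejects if, for some $j$,
$$\hat p_j\le\frac{\alpha}{j(j+1)}.\tag{2}$$
By the union bound, it has level $\alpha$ at every null $P=Q$.

**Theorem 4.** *Let $(k_j)$ be a bounded cover of scale $r$, and let $\alpha,\beta\in(0,1)$. Let $N\ge Cr\log r$, where $C$ depends only on $B,\alpha,\beta$. If $P,Q\in\mathcal P_B$ satisfy (1) for an index $j$, then (2) holds for that index with probability at least $1-\beta$.*

Thus $O(n\log^5n)$ observations suffice to match $\psi$. For each alternative, the power comes from a single kernel determined by $P-Q$. Theorem 4 does not require the pair to be centred, so the guarantee extends to all pairs in $\mathcal P_B$ with the same difference.

Now let $\mathcal A$ be any set of centred pairs. Let $n^*$ be the least $n\ge2$ for which some test has level $1/3$ at every null and power at least $2/3$ on $\mathcal A$. Let $r^*$ be the infimum of the scales of bounded covers of $\mathcal A$. Theorems 3 and 4 immediately give the following.

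**Corollary 5.** *The numbers $n^*$ and $r^*$ are finite together. In that case, with constants depending only on $B$,*
$$\frac{c\,r^*}{\log^4r^*}\le n^*\le C\,r^*\log r^* .$$

The kernels in Theorem 3 depend on $\mu$. To remove this dependence, suppose that $M$ observations from each of $P$ and $Q$ are pooled in random order. Labels are then revealed for only $N$ randomly chosen observations from each distribution.

**Corollary 6.** *Let $\psi$ be a test with sample size $n\ge2$ and level $1/3$ at every null. Let $N\ge Cn\log^5n$ and $M\ge CN^2$, where $C$ depends only on $\alpha,\beta$. There is a rule for choosing kernels from the unlabelled pool such that the aggregated test on the labelled points has level $\alpha$, and has power at least $1-\beta$ against every pair with $\mathbb E_{P,Q}\psi\ge2/3$.*

Some logarithmic loss in Theorem 3 is unavoidable, as sparse alternatives show.

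**Proposition 7.** *For arbitrarily large $n$, there are a finite space and a test $\psi$ with sample size $n$ such that, with $B=2$, every cover of $\mathcal A(\psi,1/2)$ has scale at least $cn\log n/\log\log n$.*

## 4. Convex Functions of a Gaussian Vector

From now on, $\ell\ge2$ is an integer and $d\le e^\ell$. Let $g$ be a standard Gaussian vector in $\mathbb R^d$, with law $\mathcal N$, and put $U_\tau H(x)=\mathbb EH(\tau x+\sqrt{1-\tau^2}\,g)$.

**Proposition 8.** *Let $H$ be the Hessian of a smooth convex function on $\mathbb R^d$. Suppose that $\operatorname{tr}H\le e^\ell$ and that each derivative of $H$ is bounded. Then*
$$\|\mathbb E\nabla H(g)\|_2^2\le C\ell^3\big(1+\|\mathbb EH(g)\|_2^2\big).\tag{3}$$
*Consequently, for $\tau=\ell^{-3/2}$,*
$$\mathbb E\|U_\tau H(g)\|_2^2\le C\big(1+\|\mathbb EH(g)\|_2^2\big).\tag{4}$$

Thus the second-order Hermite coefficients of a convex function control those of higher order. This is why pairwise statistics suffice. Positivity of $H$ alone is not enough: (4) fails for a truncation of $H(x)=xx^\top$, which is not a Hessian.

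Proposition 8 parallels the inequalities of Talagrand (1996) and Benjamini, Kalai & Schramm (1999) for monotone Boolean functions. The analogy between monotonicity and Gaussian convexity is developed by De, Nadimpalli & Servedio (2021).

## 5. Distinguishing a Signal from Noise

Let $v$ be a random vector in $\mathbb R^d$ taking finitely many values.

**Definition 9. (Spread vector)** Set
$$\mathfrak s(v)=\max_{0\preceq K\preceq I}\ \log\mathbb E\exp\big(\langle v,Kv\rangle-\|K\|_2^2\big).$$
We call $v$ *$\ell$-spread* if $|v|^2\le e^\ell$ and $\mathfrak s(v)\le\ell$.

Let $f_v(s)$ be the relative entropy of the law of $\sqrt s\,v+g$ with respect to $\mathcal N$, where $g$ is independent of $v$.

**Theorem 10.** *If $v$ is $\ell$-spread, then $f_v(c\ell^{-4})\le1$.*

The proof replaces $v$ by the average of its own Bayes estimate over the noise. This halves the mean squared length, up to an additive term, and keeps the vector spread. Proposition 8 shows that it barely decreases $f_v$. After $O(\ell)$ repetitions, the vector is too short to detect. Theorem 3 then follows from a second moment bound and the minimax theorem.

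## 6. Conclusion

We have shown that population energy distances account for the power of every two-sample test, up to a polylogarithmic factor in sample size. The worst-case ratio of cover scale to sample size lies between $c\log n/\log\log n$ and $C\log^4n$. We have not determined its exact order. The results are information-theoretic: the list of kernels can be exponentially long, and we give no efficient way to find it.

## A. Appendix

### A.1. Standard Results

We use the following published results.

**(T1)** (Tropp, 2015, Theorem 4.1.1, after integrating the tail.) For $d_1\times d_2$ matrices $A_i$, independent standard Gaussians $g_i$, and $q\ge1$,
$$\Big(\mathbb E\Big\|\sum g_iA_i\Big\|^q\Big)^{1/q}\le C\sqrt{q+\log(d_1+d_2)}\ \max\Big(\Big\|\sum A_iA_i^\top\Big\|,\Big\|\sum A_i^\top A_i\Big\|\Big)^{1/2}.$$

**(T2)** (Majorizing measure theorem; Talagrand, 2014, Chapter 2.) A compact subset $\mathcal W$ of a Euclidean space has subsets $\mathcal W_m$, of size at most $2^{2^m}$, such that
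$$\sup_{w\in\mathcal W}\sum_{m\ge0}2^{m/2}\operatorname{dist}(w,\mathcal W_m)\le C\,\mathbb E\sup_{w\in\mathcal W}\langle w,g\rangle.$$

**(T3)** (Lieb, 1973.) For symmetric $D$, the map $A\mapsto\operatorname{tr}\exp(\log A+D)$ is concave on positive definite matrices.

**(T4)** (Hanson–Wright inequality; Rudelson & Vershynin, 2013.) For independent uniform signs $\epsilon$ and a matrix $A$ with zero diagonal,
$$\mathbb P(\epsilon^\top A\epsilon\ge x)\le2\exp\big(-c\min(x^2/\|A\|_2^2,\ x/\|A\|)\big).$$

**(T5)** (Gaussian filtering; Guo, Shamai & Verdú, 2005; Eldan, 2013.) Let $X_t=tv+W_t$, where $W$ is an independent Brownian motion. The function
$$\Lambda_t(x)=\log\mathbb E\,e^{\langle x,v\rangle-t|v|^2/2}$$
is convex. Given $(X_u)_{u\le t}$, the vector $v$ has mean $m_t=\nabla\Lambda_t(X_t)$ and covariance $\Sigma_t=\nabla^2\Lambda_t(X_t)$. The process $\Sigma_t+\int_0^t\Sigma_u^2\,du$ is a continuous martingale. Moreover,
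$$f_v(t)=\mathbb E\Lambda_t(X_t),\qquad f_v'(t)=\tfrac12\mathbb E|m_t|^2,\qquad f_v''(t)=\tfrac12\mathbb E\|\Sigma_t\|_2^2,$$
and the mutual information of $v$ and $X_t$ is at most $t\,\mathbb E|v|^2/2$. In particular, $f_v$ is increasing and convex, with $f_v(0)=0$.

A *density* is a random variable $\omega\ge0$ with mean one, and $\operatorname{Ent}\omega=\mathbb E\,\omega\log\omega$. The Gibbs variational principle states that $\log\mathbb Ee^Y=\max_\omega(\mathbb E\,\omega Y-\operatorname{Ent}\omega)$. Put $M_\omega=\mathbb E\,\omega vv^\top$. Then
$$\mathfrak s(v)=\max_\omega\big(\Theta(M_\omega)-\operatorname{Ent}\omega\big),\qquad\Theta(A)=\max_{0\preceq K\preceq I}\big(\langle K,A\rangle-\|K\|_2^2\big).\tag{5}$$
The function $\Theta$ is convex and monotone, and $\Theta(A)\le\|A\|_2^2/4$. For $A\succeq0$, its unique maximizer is $K=\min(A/2,I)$. Hence $\Theta(A)=\operatorname{tr}\phi(A)$, where $\phi(x)=x^2/4$ for $x\le2$ and $\phi(x)=x-1$ for $x\ge2$.

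### A.2. Convex Functions

*Proof.* **(Proposition 8)** To prove (3), add $d^{-1/2}I$ to $H$. We may then assume that $\bar H:=\mathbb EH(g)\succeq e^{-\ell}I$ and $\operatorname{tr}H\le2e^\ell$. We must show that the symmetric tensor $T=\mathbb E\nabla H(g)$ satisfies $\|T\|_2\le C\ell^{3/2}\|\bar H\|_2$. Assume $T\ne0$.

*Step 1: decomposition by scale.* Let $G_{ii'}=\sum_{j,k}T_{ijk}T_{i'jk}$. Put $m=\lceil\log_2\sqrt d\rceil$ and $\lambda_a=2^{-a}\|T\|_2$ for $0\le a\le m$. Let $\Pi_a$ be the spectral projection of $G$ for $(\lambda_a^2/4,\lambda_a^2]$ when $a<m$, and for $[0,\lambda_m^2]$ when $a=m$. Then $\sum_a\lambda_a^2\operatorname{rank}\Pi_a\le5\|T\|_2^2$. Hence the numbers $y_a=\lambda_a\langle\bar H,\Pi_a\rangle$ satisfy
$$\sum_ay_a\le Y:=\sqrt5\,\|\bar H\|_2\|T\|_2.\tag{6}$$
For $a\le b$, let $Z^{ab}=(\Pi_a\otimes\Pi_b\otimes\sum_{b'\ge b}\Pi_{b'})T$. By symmetry, $\|T\|_2^2\le6\sum_{a\le b}\|Z^{ab}\|_2^2$.

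Fix a nonzero $Z=Z^{ab}$. Let $G_1,G_2,G_3$ be its three marginals, defined like $G$ by summing over the other two indices. Then
$$\|G_1\|\le\lambda_a^2,\qquad\|G_2\|,\|G_3\|\le\lambda_b^2\le\lambda_a^2,\qquad\|G_3\|_2\le\lambda_b\|T\|_2.$$

*Step 2: exchanging derivatives.* Define matrices $D(x)_{jk}=\sum_iZ_{ijk}x_i$ and $A(x)_{ij}=\sum_kZ_{ijk}x_k$. Unless an argument is shown, functions are evaluated at $g$. Gaussian integration by parts, $H\succeq0$ and the Cauchy–Schwarz inequality give
$$\|Z\|_2^4=\big(\mathbb E\langle H,D\rangle\big)^2\le\langle\bar H,\Pi_b\rangle\ \mathbb E\langle H,D^\top D\rangle.\tag{7}$$
Since $H$ is a Hessian, $\mathbb E[H_{kk'}(g_ig_{i'}-\delta_{ii'})]=\mathbb E\,\partial_i\partial_{i'}H_{kk'}$ is symmetric in all four indices. Therefore
$$\mathbb E\langle H,D^\top D\rangle=\langle\bar H,G_3\rangle+\mathbb E\langle H,E\rangle,\qquad E:=AA^\top-\mathbb EAA^\top.\tag{8}$$

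*Step 3: the norm of $E$.* We claim that
$$(\mathbb E\|E\|^\ell)^{1/\ell}\le C\ell\lambda_a\lambda_b.\tag{9}$$
Replace $\mathbb EAA^\top$ by $A(g')A(g')^\top$, with $g'$ an independent copy of $g$, and rotate $(g,g')$ by $\pi/4$. By Jensen's inequality, it suffices to prove (9) for $A(g)A(g')^\top$.

Write $A(x)=\sum_kx_kA_k$ and $A'=A(g')$. Apply (T1) conditionally on $g'$. The two variance terms are
$$\Big\|\sum_kA'A_k^\top A_kA'^\top\Big\|\le\lambda_b^2\|A'\|^2\qquad\text{and}\qquad\Big\|\sum_lg_l'R_l\Big\|^2,$$
where $R_l$ is the block row $[A_1A_l^\top\ \cdots\ A_dA_l^\top]$. By (T1), $\|A'\|$ has $L^\ell$ norm at most $C\sqrt\ell\lambda_a$. Next,
$$\Big\|\sum_lR_lR_l^\top\Big\|=\Big\|\sum_kA_kG_2A_k^\top\Big\|\le\lambda_a^2\lambda_b^2.$$
For matrices $\xi,\zeta$ with columns $\xi_k,\zeta_l$, Cauchy–Schwarz gives
$$\sum_{k,l}\langle\zeta_l,A_kA_l^\top\xi_k\rangle=\sum_{i,i',j}\Big(\sum_kZ_{ijk}\xi_{i'k}\Big)\Big(\sum_lZ_{i'jl}\zeta_{il}\Big)\le\|G_3\|\,\|\xi\|_2\|\zeta\|_2 .$$
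Thus $\|\sum_lR_l^\top R_l\|\le\lambda_b^4\le\lambda_a^2\lambda_b^2$. By (T1), $\|\sum_lg_l'R_l\|$ has $L^\ell$ norm at most $C\sqrt\ell\lambda_a\lambda_b$. This proves (9).

*Step 4: summation.* Put $V=\langle H,\Pi_a\rangle$, so that $0\le V\le2e^{2\ell}\,\mathbb EV$. As $E=\Pi_aE\Pi_a$, Hölder's inequality and (9) give
$$\mathbb E\langle H,E\rangle\le(\mathbb EV)^{1-1/\ell}\big(\mathbb E\,V\|E\|^\ell\big)^{1/\ell}\le C\ell\lambda_by_a.$$
By (7) and (8), $\|Z^{ab}\|_2^4\le y_b(Y+C\ell y_a)$. By (6), $\sum_a\sqrt{y_a}\le C\sqrt{\ell Y}$. Summing over $a$ and $b$ yields $\|T\|_2^2\le C\ell^{3/2}Y$, which proves (3).

For (4), let $H_t(x)=\mathbb EH(x+\sqrt{1-t}\,g)$. Apply (3) to $z\mapsto H(x+\sqrt{1-t}\,z)$. For $t\le1/2$, this gives $\|\nabla H_t(x)\|_2^2\le C\ell^3(1+\|H_t(x)\|_2^2)$. Since $H_t(W_t)$ is a martingale,
$$\frac d{dt}\mathbb E\|H_t(W_t)\|_2^2=\mathbb E\|\nabla H_t(W_t)\|_2^2.$$
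Gronwall's inequality on $[0,\ell^{-3}]$ proves (4). ∎

### A.3. Spread Vectors

The first lemma uses (T3) to build a supermartingale, as in Tropp (2011).

**Lemma 11.** *If $|v|^2\le e^\ell$, then $\mathbb E\exp\big\|\int_0^1\Sigma_t\,dt\big\|\le2e^{\ell+1}$.*

*Proof.* Let $D_t=\log(I+\Sigma_t)+\int_0^t(\Sigma_u-I)\,du$, and apply Itô's formula to $\operatorname{tr}e^{D_t}$. The second-order term is nonpositive by (T3). By (T5), the remaining drift is
$$\operatorname{tr}\big[e^{D_t}\big(-(I+\Sigma_t)^{-1}\Sigma_t^2+\Sigma_t-I\big)\big]=-\operatorname{tr}\big[e^{D_t}(I+\Sigma_t)^{-1}\big]\le0.$$
Hence $\mathbb E\operatorname{tr}e^{D_1}\le d+e^\ell$. Finally, $D_1\succeq\int_0^1\Sigma_t\,dt-I$. ∎

The second lemma says that positive semidefinite subgaussian matrices have subexponential overlaps. Its main step is related to the level-one case of the matrix-valued inequality of Ben-Aroya, Regev & de Wolf (2008).

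**Lemma 12.** *Let $\Phi$ be a random element of $L^2(\mathcal N;\mathbb R^{d\times d})$ taking finitely many values, with $\Phi(z)\succeq0$ and $\operatorname{tr}\Phi(z)\le e^\ell$. Suppose that $|\mathbb E\,\omega\Phi|^2\le\operatorname{Ent}\omega+\ell$ for all densities $\omega$. If $\Phi'$ is an independent copy, then $\mathbb E\exp(c\ell^{-2}\langle\Phi,\Phi'\rangle)\le2$.*

*Proof.* Let $p\ge1$. Let $\varrho$ be a positive semidefinite matrix depending on $\Phi$, whose size and trace are at most $e^{p\ell}$. We claim that
$$|\mathbb E\,\Phi\otimes\varrho|^2\le Cp\ell^2\|\mathbb E\varrho\|_2^2+C.\tag{10}$$
To deduce the lemma, take $\varrho=\Phi(z_1)\otimes\dots\otimes\Phi(z_p)$ and integrate over the $z_i$. The moments $a_p=\mathbb E\langle\Phi,\Phi'\rangle^p$ then satisfy $a_{p+1}\le Cp\ell^2a_p+C$, with $a_1\le\ell$. Hence $a_p\le p!\,(C\ell^2)^p$, as required.

*Reduction to one scale.* For $a\in\mathbb Z$, let $\Pi_a$ be the spectral projection of $\mathbb E\varrho$ for $(2^{a-1},2^a]$, and let $d_a$ be its rank. Put $\mathcal R_{ab}=\mathbb E\,\Phi\otimes\Pi_a\varrho\Pi_b$. For each $z$, these are the blocks of a matrix between $0$ and $e^\ell I\otimes\mathbb E\varrho$. An off-diagonal block of a positive semidefinite matrix factors as $\mathcal R_{aa}^{1/2}O\,\mathcal R_{bb}^{1/2}$ with $\|O\|\le1$. Therefore
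$$|\mathcal R_{ab}|^2\le\min\big(|\mathcal R_{aa}||\mathcal R_{bb}|,\ e^{2\ell}2^{a+b}d_a\big).$$
Use the first bound when $|a-b|<3\ell$, and the second when $b\le a-3\ell$. By symmetry,
$$|\mathbb E\,\Phi\otimes\varrho|^2\le C\ell\sum_a|\mathcal R_{aa}|^2+C\|\mathbb E\varrho\|_2^2 .$$
Blocks with $2^a\le e^{-3p\ell}$ contribute at most $e^{-3\ell}$ to the sum. It remains to show that $|\mathcal R_{aa}|^2\le Cp\ell\,4^ad_a$ for the others.

*One scale.* Work on the range of $\Pi_a$. Let $\Phi_i$ be orthonormal coordinates on the span of the values of $\Phi$. Put $T_i=\mathbb E\,\Phi_i\Pi_a\varrho\Pi_a$ and $V=\sum_iT_i^2$. Write $|\mathcal R_{aa}|^2=\operatorname{tr}V=\nu^2d_a$, and assume $\nu>0$.

Set $D=\nu\Pi_a+V/\nu$ and $\tilde T_i=D^{-1/2}T_iD^{-1/2}$. Then $\sum_i\tilde T_i^2\preceq I$ and $\operatorname{tr}D=2\nu d_a$. With $Y=\|\sum_i\Phi_i\tilde T_i\|$, we have
$$\nu^2d_a=\mathbb E\Big\langle\varrho,\sum_i\Phi_iT_i\Big\rangle\le\mathbb E\,\langle\varrho,D\rangle Y\le2^{a+1}\nu d_a\,\mathbb E\,\omega Y.\tag{11}$$
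Here $\omega=\langle\varrho,D\rangle/\mathbb E\langle\varrho,D\rangle\le2e^{4p\ell}$.

We bound $Y$ by generic chaining. We have $Y=\sup_{w\in\mathcal W}\langle w,\Phi\rangle$, where $\mathcal W=\{\pm(x^\top\tilde T_ix)_i:|x|=1\}$. This set lies in the unit ball, and its Gaussian width is at most $C\sqrt{p\ell}$ by (T1). The hypothesis, applied to normalized indicators, gives $\mathbb P(\langle w,\Phi\rangle>y|w|)\le e^{\ell-y^2}$.

Given $x\ge p\ell$, choose $m_0$ with $x\le2^{m_0}<2x$, and take the sets in (T2). By a union bound, with probability at least $1-e^{-x}$,
$$\langle w-w',\Phi\rangle\le3\cdot2^{m/2}|w-w'|\quad\text{for all }m\ge m_0,\ w\in\mathcal W_m,\ w'\in\mathcal W_{m-1}\cup\{0\}.$$
Telescoping along nearest points gives $Y\le C\sqrt x$ on this event. As $\omega\le2e^{4p\ell}$, it follows that $\mathbb E\,\omega Y\le C\sqrt{p\ell}$. Then (11) gives $\nu\le C2^a\sqrt{p\ell}$, which proves (10). ∎

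The third lemma performs one step of the reduction.

**Lemma 13.** *Let $v$ be $\ell$-spread. Put $\bar m=2\int_{1/2}^1m_t\,dt$ and $u=\mathbb E[\bar m\mid v]$. Then $u$ is $\ell$-spread, and*
$$\mathbb E|u|^2\le\tfrac12\mathbb E|v|^2+\ell+1.\tag{12}$$
*Moreover, for $0<s\le\ell^{-3}/4$ and $\tilde s=s+4s^2\ell^3$,*
$$f_v(s)\le f_u(s)+s^2+C\ell^{3/2}s\,\Big[s^2f_v''(s)\,\big(1+sf_v'(\tilde s)\big)\Big]^{1/2}.\tag{13}$$

*Proof.* Choose $t$ uniformly in $[1/2,1]$, and draw $\hat v$ from the posterior given $X_t$. Then $\hat v$ has the law of $v$, and $u=\mathbb E[\hat v\mid v]$. By Jensen's inequality, $u$ is $\ell$-spread.

If $\omega$ is the posterior density at time $t$, then $M_\omega\succeq m_tm_t^\top$. By (5), $|m_t|^2-1\le\Theta(M_\omega)\le\operatorname{Ent}\omega+\ell$. Averaging, and using the information bound in (T5), proves (12).

*Step 1: convexity.* Since $\mathbb Ee^{\Lambda_s(W_s)}=1$, the variational principle and the convexity of $\Lambda_s$ give
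$$f_u(s)\ge\mathbb E\Lambda_s(su+W_s)\ge f_v(s)-s\,\mathbb E\langle m_s,v-u\rangle.$$
As $s\le1/2$, we have $\mathbb E\langle m_s,v-u\rangle=\mathbb E\langle m_s,\bar m-\mathbb E[\bar m\mid v]\rangle$. Put $\bar\Sigma=2\int_{1/2}^1\Sigma_t\,dt$. Conditionally on $v$, represent $m_s$ and $\bar m$ as stochastic integrals against $W$. For $t<s$, the integrands are $\mathbb E[\Sigma_s\mid v,W_t]$ and $\mathbb E[\bar\Sigma\mid v,W_t]$. The first vanishes for $t>s$. By the Itô isometry,
$$f_v(s)\le f_u(s)+s\int_0^s\mathbb E\big\langle\Sigma_s,\mathbb E[\bar\Sigma\mid v,W_t]\big\rangle\,dt.\tag{14}$$

*Step 2: a subgaussian matrix field.* Call a value of $v$ *bad* if $\|\mathbb E[\bar\Sigma\mid v]\|>8\ell$. By Lemma 11 and the inequalities of Jensen and Markov, this has probability at most $2e^{1-3\ell}\le e^{-2\ell}$. Both $\Sigma_s$ and $\bar\Sigma$ have trace at most $e^\ell$, so bad values contribute at most $1$ to the integrand in (14).

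Put $H_v=0$ for bad $v$, and otherwise put $H_v(z)=\mathbb E[\bar\Sigma\mid v,W_{1/2}=z/\sqrt2]$. Each $H_v$ is the Hessian of a convex function of $z$. Let $\Phi_v=U_\tau H_v$, with $\tau=\ell^{-3/2}$.

Let $\omega$ be a density depending on $v$. Then $\mathbb E\,\omega H_v$ satisfies the hypotheses of Proposition 8. Its Gaussian mean $A$ has $\|A\|\le8\ell$. Also $A\preceq\mathbb E\,\omega\hat v\hat v^\top=M_{\hat\omega}$, where $\hat\omega=\mathbb E[\omega\mid\hat v]$ has entropy at most $\operatorname{Ent}\omega$. By (5),
$$\|A\|_2^2\le C\ell\,\Theta(A)\le C\ell(\operatorname{Ent}\omega+\ell).$$
By (4), $|\mathbb E\,\omega\Phi_v|^2\le C\ell(\operatorname{Ent}\omega+\ell)$. Lemma 12, applied to $\Phi_v/\sqrt{C\ell}$, shows that for independent copies $v,v'$,
$$\mathbb E\exp\big(c\ell^{-3}\langle\Phi_v,\Phi_{v'}\rangle\big)\le2.\tag{15}$$

*Step 3: two posterior draws.* Let $\pi$ be the law of $v$. Now let $v,v'$ be conditionally independent draws from the posterior given $X_\sigma$. Compare the law of $(v,v',X_\sigma)$ with the law under which $(v,v')\sim\pi\times\pi$ and $X_\sigma=\sigma(v+v')+W_\sigma$. The log-likelihood ratio is $\sigma\langle v,v'\rangle-\Lambda_\sigma(X_\sigma)$. By data processing, the relative entropy of $(v,v')$ with respect to $\pi\times\pi$ is at most $2\sigma f_v'(\sigma)$. By (15) and the variational principle,
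$$\mathbb E\big|\mathbb E[\Phi_v\mid X_\sigma]\big|^2=\mathbb E\langle\Phi_v,\Phi_{v'}\rangle\le C\ell^3\big(1+\sigma f_v'(\sigma)\big).\tag{16}$$

*Step 4: conclusion.* Apart from bad values, the integrand in (14) equals
$$\mathbb E\big\langle\nabla^2\Lambda_s(sv+\sqrt s\,g),\,H_v(g')\big\rangle,$$
where $g,g'$ are standard Gaussian vectors with correlation $t\sqrt{2/s}\le\sqrt{2s}$. Write this correlation as $\tau\kappa$, so that $\kappa^2\le2s\ell^3\le1/2$. Take independent standard Gaussian vectors $\xi,\zeta,\zeta'$, and set
$$g=\kappa\xi+\sqrt{1-\kappa^2}\,\zeta,\qquad g'=\tau\xi+\sqrt{1-\tau^2}\,\zeta'.$$
Averaging over $\zeta'$ replaces $H_v(g')$ by $\Phi_v(\xi)$. The first factor depends only on $\xi$ and $Y=sv+\sqrt{s(1-\kappa^2)}\,\zeta$, so we may further replace $\Phi_v$ by $\mathbb E[\Phi_v\mid Y]$.

The observation $Y$ is equivalent to $X_\sigma$, with $\sigma=s/(1-\kappa^2)\le\tilde s\le2s$. By Cauchy–Schwarz and (16), the integrand in (14) is at most
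$$1+\big[2f_v''(s)\cdot C\ell^3(1+sf_v'(\tilde s))\big]^{1/2}.$$
This proves (13). ∎

*Proof.* **(Theorem 10)** Iterate Lemma 13 to obtain $v=u_0,u_1,\dots,u_J$, with $J=2\ell$. By (12), $\mathbb E|u_J|^2\le2\ell+3$, so $f_{u_J}(s)\le2\ell s$. The function $F=\sum_{j<J}f_{u_j}$ is increasing and convex, and $1+F\le e^{3\ell}$ on $[0,1]$.

Let $s_0=c_0\ell^{-4}$ with $c_0\le1/48$, and let $\eta=s_0/(3\ell)$. Divide $[s_0,2s_0]$ into $\ell$ intervals of length $3\eta$. One of them, $[x,x+3\eta]$, satisfies $1+F(x+3\eta)\le e^3(1+F(x))$. By convexity, $F'(x+2\eta)\le e^3(1+F(x))/\eta$. Hence some $s\in[x,x+\eta]$ has $F''(s)\le e^3(1+F(x))/\eta^2$. Also $\tilde s\le s+48c_0\eta\le x+2\eta$. Thus
$$s^2F''(s)\le C\ell^2(1+F(x)),\qquad J+sF'(\tilde s)\le C\ell(1+F(x)).$$
Sum (13) along the sequence and apply Cauchy–Schwarz. For every $j$, we obtain $f_{u_j}(s)\le C\ell^3s(1+F(x))$. Summing over $j$ gives
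$$F(x)\le F(s)\le Cc_0(1+F(x)).$$
For small $c_0$, this implies $f_v(s_0)\le F(x)\le1$. ∎

### A.4. Construction of Covers

The next lemma is a truncated second moment argument in the style of Ingster & Suslina (2003). It uses the fact that the truncation set is convex.

**Lemma 14.** *Let $0<\eta\le1/20$ and $f_v(4s)\le\eta^6/2$. There is a set $\mathcal G$ with $\mathbb P(v\in\mathcal G)\ge1-\eta$ such that independent copies $v,v'$, each conditioned on $\mathcal G$, satisfy $\mathbb E_{\mathcal G}\,e^{s|\langle v,v'\rangle|}\le1+6\sqrt\eta$.*

*Proof.* Let $L$ be the density of $\sqrt s\,v+g$ with respect to $\mathcal N$. The set $A=\{L\le1+\eta\}$ is convex. By Pinsker's inequality, the laws of $\sqrt s\,v+g$ and $2\sqrt s\,v+g$ are within $\eta^3/2$ of $\mathcal N$ in total variation. Hence $\mathcal N(A^c)\le\eta^2/2$ and $\mathbb P(2\sqrt s\,v+g\notin A)\le\eta^2$.

Therefore $\mathcal G=\{x:\mathcal N(A-2\sqrt s\,x)\ge1-\eta\}$ has probability at least $1-\eta$. By log-concavity of $\mathcal N$, we have $\mathcal N(A-\sqrt s(x+x'))\ge1-\eta$ for $x,x'\in\mathcal G$. Now
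$$1+\eta\ge\int_AL^2\,d\mathcal N=\mathbb E\Big[e^{s\langle v,v'\rangle}\mathcal N\big(A-\sqrt s(v+v')\big)\Big].$$
It follows that $\mathbb E_{\mathcal G}\,e^{s\langle v,v'\rangle}\le(1+\eta)/(1-\eta)^3\le1+5\eta$. All moments $\mathbb E_{\mathcal G}\langle v,v'\rangle^k=\|\mathbb E_{\mathcal G}v^{\otimes k}\|_2^2$ are nonnegative, so the same bound holds for $\cosh$. Finally, use $e^{|y|}\le1+2(\cosh y-1)+\sqrt{2(\cosh y-1)}$ and Jensen's inequality. ∎

*Proof.* **(Theorem 3)** Approximate $\psi$, to within $\delta B^{-2n}/4$ in $L^1(\mu^{2n})$, by a test depending only on the cells of a finite partition of $\mathcal Z$. The new test has advantage at least $\delta/2$ on $\mathcal A=\mathcal A(\psi,\delta)$. We use kernels that are constant on cells, so we may assume that $\mathcal Z$ is finite and that $\mu$ has full support.

Let $R=\lceil C_1n\log^4n\rceil\ge16$, where $C_1=C_1(B,\delta)$ is large. Represent a pair by $v=\sqrt R(p-q)/B\in L^2(\mu)$, so that $v(z)^2\le R$. Let $\mathcal K$ be the compact set of operators $K=S_k$ with $\|K\|\le1$ and $k(z,z)\le R$. These satisfy $\|K\|_2^2\le R$. Put $x_v(K)=\langle v,Kv\rangle-\|K\|_2^2$.

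*Step 1: every finitely supported prior on $\mathcal A$ has $\mathfrak s(v)>\log(64R^2)$.* Suppose otherwise. We first reduce the dimension. Draw $d=8R^2$ independent points $z_i$ from $\mu$, and put $\tilde v=d^{-1/2}(v(z_i))_{i\le d}$. For independent draws $v,v'$ from the prior, let $\xi=\langle\tilde v,\tilde v'\rangle-\langle v,v'\rangle$. Given $v,v'$, this is subgaussian with variance proxy $1/8$, by Hoeffding's lemma. We can therefore fix the $z_i$ so that $\mathbb Ee^{2\xi^2}\le\sqrt2$.

For a density $\omega$, with copy $\omega'$, the variational principle gives $\mathbb E\,\omega\omega'\xi^2\le\operatorname{Ent}\omega+1$. The matrix $M_\omega$ has the same nonzero eigenvalues as the Gram operator with kernel $\langle v,v'\rangle$ under the tilted prior, and likewise for $\tilde v$. Applying the convexity of $\Theta$ to these Gram operators gives
$$\Theta\big(\tfrac12\mathbb E\,\omega\tilde v\tilde v^\top\big)\le\tfrac12\Theta(M_\omega)+\tfrac18\mathbb E\,\omega\omega'\xi^2\le\operatorname{Ent}\omega+\mathfrak s(v)+1.$$
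Thus $\tilde v/\sqrt2$ is $\ell$-spread for $\ell=\lceil\log(64R^2)\rceil+1$, and $d\le e^\ell$.

Fix a small $\eta=\eta(\delta)$. By Theorem 10 and the convexity of $f$, Lemma 14 applies to $\tilde v/\sqrt2$ with $s=c\eta^6\ell^{-4}\le\eta$. Condition the prior on the resulting set. Then $\mathbb E_{\mathcal G}\,e^{2\xi^2}\le2$, which implies $\mathbb E_{\mathcal G}\,e^{s|\xi|/2}\le e^{2s}$. By Cauchy–Schwarz,
$$\mathbb E_{\mathcal G}\,e^{s|\langle v,v'\rangle|/4}\le e^{4\sqrt\eta}.$$
For $C_1$ large, $sR/(4B^2)\ge n$.

A centred pair has $p=1+(1-\lambda)h$ and $q=1-\lambda h$, where $h=p-q$. Consider the mixture of $P^n\times Q^n$ under the conditioned prior. Its likelihood ratio with respect to $\mu^{2n}$ has second moment
$$\mathbb E_{\mathcal G}\big(1+(1-\lambda)(1-\lambda')\langle h,h'\rangle\big)^n\big(1+\lambda\lambda'\langle h,h'\rangle\big)^n\le\mathbb E_{\mathcal G}\,e^{n|\langle h,h'\rangle|}\le e^{4\sqrt\eta}.$$
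For small $\eta$, its total variation distance from $\mu^{2n}$ is less than $\delta/2$. This contradicts the advantage of the test.

*Step 2: duality.* By (5), the maximum in $\mathfrak s(v)$ is attained at some $K=\min(M_\omega/2,I)$. Since $K\preceq M_\omega$, it belongs to $\mathcal K$.

Choose a finite $\mathcal A_0\subset\mathcal A$ such that each $v\in\mathcal A$ has a $v_0\in\mathcal A_0$ with $\sup_{\mathcal K}|x_v-x_{v_0}|\le1$. By Step 1 and the minimax theorem, there is a probability measure $w$ on $\mathcal K$ with
$$\int e^{x_v}\,dw\ge64R^2\qquad\text{for all }v\in\mathcal A_0.$$
Let $t_0=\lceil\log(20R^2)\rceil\ge9$. For each $v\in\mathcal A_0$, some integer $t\in[t_0,R]$ satisfies $w(x_v\ge t)\ge e^{-t}$. Otherwise, since $x_v\le R$, the integral would be at most $e^{t_0}+eR<64R^2$.

*Step 3: a deterministic list.* Draw $K_1,K_2,\dots$ independently from $w$. Let $J_t=\lceil e^{4t}\rceil$ and $\chi_t(x)=\min(1,(x-t+1)_+)$. Symmetrization and the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) give
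$$\mathbb E\max_{v\in\mathcal A_0}\Big|\frac1{J_t}\sum_{j\le J_t}\chi_t(x_v(K_j))-\int\chi_t(x_v)\,dw\Big|\le\frac4{J_t}\,\mathbb E\max_{v\in\mathcal A_0}\Big|\sum_{j\le J_t}\epsilon_jx_v(K_j)\Big|\le\frac{8R^2}{\sqrt{J_t}}.$$
The last step uses $\|vv^\top\|_2\le R$ and $\|K_j\|_2^2\le R$. Since $\sum_{t\ge t_0}8R^2e^{-t}<1$, some realization has deviation less than $e^{-t}$ for every integer $t\in[t_0,R]$.

For this realization, each $v\in\mathcal A$ has a $t\in[t_0,R]$ and a $j\le J_t$ with $x_v(K_j)>t-2$. As $\log(j+1)\le4t+1\le6(t-2)$, we obtain
$$6\langle v,K_jv\rangle\ge\|K_j\|_2^2+\log(j+1).$$
Since $\langle v,K_jv\rangle=R\gamma_{k_j}^2(P,Q)/B^2$, the first $J_R$ kernels form a bounded cover of scale $2R$. ∎

### A.5. Permutation Tests

*Proof.* **(Theorem 4)** Constants here may depend on $B,\alpha,\beta$. Write $k=k_j$, $t=\|S_k\|_2^2+\log(j+1)$ and $\Gamma=N\gamma_k^2(P,Q)$. By (1) and the choice of $N$, we may assume $\Gamma\ge C_2(t+\log N)$, with $C_2$ as large as we wish.

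Let $G$ be the pooled Gram matrix, $G^\circ$ its off-diagonal part, and $\epsilon\in\{\pm1\}^{2N}$ the labels. Relabelling preserves $\operatorname{tr}G$, so $\hat p_j$ is the permutation p-value of $T=\epsilon^\top G^\circ\epsilon$.

The mean embeddings $e_P,e_Q$ have squared norm at most $B$. The second moment operators of $\varphi$ under $P$ and $Q$ have norm at most $B$. Also $\mathbb EG_{ii'}^2\le B^2t$ for $i\ne i'$. Hence
$$\mathbb ET=N\big(\Gamma-|e_P|^2-|e_Q|^2\big)\ge N(\Gamma-2B).$$
The linear and degenerate parts of $T$ give
$$\operatorname{Var}T\le16NB(N\Gamma+B)+8N^2B^2t.$$
Further, $\mathbb E\|G^\circ\|_2^2\le4N^2B^2t$.

Let $\varphi_i$ be the feature vectors of the sample. Then $\|G^\circ\|\le\|G\|=\|\sum_i\varphi_i\varphi_i^\top\|$. Symmetrize, and apply the Rademacher form of (T1), from the same source, on the span of the $\varphi_i$. This gives
$$\mathbb E\|G\|\le2NB+C\big(r\log(4N)\,\mathbb E\|G\|\big)^{1/2},$$
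so $\mathbb E\|G\|\le CN$.

By the inequalities of Chebyshev and Markov, with probability at least $1-\beta$,
$$T\ge N\Gamma/2,\qquad\|G^\circ\|_2^2\le CN^2t,\qquad\|G^\circ\|\le CN.$$
Independent signs are balanced with probability at least $1/(2\sqrt N)$. On the event above, (T4) therefore gives
$$\hat p_j\le4\sqrt N\,e^{-c\Gamma}\le\alpha e^{-2t}\le\frac{\alpha}{j(j+1)}.\qquad∎$$

*Proof.* **(Corollary 6)** Round $\psi$ to multiples of $1/100$. Take the $2M$ positions in the pool as the sample space, with $\mu$ uniform. The pool and the rounded test induce a test on this space. Choose a cover for it by Theorem 3, with $B=2$ and $\delta=1/8$. There are finitely many possible induced tests, so this choice is measurable. Under the null, the labels are independent of the pool, and the aggregated test has level $\alpha$.

Let $\hat P,\hat Q$ be uniform on the positions drawn from $P,Q$. This pair is centred at $\mu$. The power of $\psi$ at $(\hat P,\hat Q)$ has mean at least $2/3-n^2/M$. Its variance is at most $n^2/M$, by the Efron–Stein inequality. It is therefore at least $1/2$ with probability at least $1-\beta/3$. The level of $\psi$ at $(\mu,\mu)$ is at most $1/3$, so on this event the rounded test has advantage at least $1/8$.

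Apply Theorem 4 with $\beta/3$. Sampling the labelled positions without replacement changes probabilities by at most $N^2/M\le\beta/3$. ∎

### A.6. Sparse Alternatives

*Proof.* **(Proposition 7)** Let $d$ be large, and let $\mu$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$. For $\theta\in\{0,\pm1\}^d$, put $p(i,\sigma)=1+\sigma\theta_i$ and $q(i,\sigma)=1-\sigma\theta_i$. Let $\mathcal A$ consist of the pairs with $|\theta|^2\ge\sqrt d/(2\log d)$, and let $n=\lceil6d\log\log d\rceil$.

*A test.* Use a Poisson$(n/2)$ number of observations from each sample. This exceeds $n$ with probability $o(1)$. Mark an observation $(i,\sigma)$ by $\sigma$ in the first sample, and by $-\sigma$ in the second. The numbers of marks $\pm1$ in cell $i$ are independent Poisson variables, with means $n(1\pm\theta_i)/(2d)$.

Count the cells in which at least one of the two marks is absent. A cell with $\theta_i\ne0$ is always counted. Any other cell is counted with probability at most $2/\log^3d$. The count thus has variance at most $2d/\log^3d$, and its mean on $\mathcal A$ exceeds its null mean by at least $\sqrt d/(4\log d)$. By Chebyshev's inequality, thresholding the count gives a test $\psi$ with $\mathcal A\subset\mathcal A(\psi,1/2)$.

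*No small cover.* Let the $\theta_i$ be independent and symmetric, and nonzero with probability $\varepsilon=1/(\sqrt d\log d)$. The resulting pair lies in $\mathcal A$ with probability at least $1/2$. We have $\gamma_{k_j}^2=4\theta^\top K_j\theta/d$, where $K_j$ is a compression of $S_{k_j}$. With $\kappa=16r/d$, a cover of scale $r$ therefore satisfies
$$\frac12\le\sum_j(j+1)^{-4}\,\mathbb E\exp\big(\kappa\,\theta^\top K_j\theta-4\|K_j\|_2^2\big).\tag{17}$$
Put $L=\log(1/\varepsilon)$, and suppose that $\kappa\le L/100$. For $0\preceq K\preceq I$,
$$\mathbb E\exp\Big(2\kappa\sum_iK_{ii}\theta_i^2\Big)\le\exp\big(2\kappa\varepsilon\sqrt d\,\|K\|_2+2\varepsilon\kappa^2e^{2\kappa}\|K\|_2^2\big)\le e^{1+\|K\|_2^2}.$$
Also $\mathbb Ee^{x\theta_i}\le e^{2x^2/L}$, as one checks separately for $|x|\le L/2$ and $|x|\ge L/2$. Decoupling (Vershynin, 2018, Section 6.1), followed by two applications of this bound, gives
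$$\mathbb E\exp\Big(2\kappa\sum_{i\ne i'}K_{ii'}\theta_i\theta_{i'}\Big)\le\mathbb E\,e^{8\kappa\,\theta^\top K\theta'}\le\mathbb E\,e^{(32\kappa/L)\,g^\top Kg'}\le e^{\|K\|_2^2}.$$
By Cauchy–Schwarz, the right side of (17) is at most $\sqrt e\sum_{j\ge1}(j+1)^{-4}<1/2$, a contradiction. Hence $r\ge dL/1600\ge cn\log n/\log\log n$. ∎
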